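# Federated Policy Evaluation under Environmental Heterogeneity: The Minimax Rate and a Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an agent gains from data collected in similar environments when it estimates its *own* value function. Each of $N$ agents observes a trajectory of length $T$ from a $d$-dimensional linear Markov reward process with effective horizon $H$. As in Wang et al. (2024), the transition kernels agree entrywise up to a relative error $\epsilon$. Suppose that $\epsilon\lesssim 1/d$ and that the chains mix within the horizon. After a polynomial burn-in, and up to logarithmic factors, the minimax mean-squared error for the normalized value function is
$$\frac{dH}{NT}+\min\Big\{\epsilon^2H,\ \ \epsilon^2d^2,\ \ \Big(\frac{\epsilon dH}{T}\Big)^{2/3},\ \ \frac{dH}{T}\Big\}.$$
The rate does not involve the number of states. In the regime with exponent $2/3$, personalization improves on both the best shared model and the best non-collaborative method, by a factor as large as $d^{2/3}$. To attain this rate, the agents jointly learn a Bellman operator that bootstraps once the accumulated absolute temporal difference (TD) error exhausts a random budget. We prove that this operator nearly fixes every agent's value function and has small effective dimension.

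## 1 Introduction

Federated reinforcement learning (FRL) aims to reduce each agent's sample cost by pooling experience. Pooling lowers variance, but it introduces bias when the environments differ. Wang et al. (2024) analyzed this tension for policy evaluation with linear function approximation. They showed that federated TD learning converges with an $N$-fold speedup to a neighborhood of each agent's solution. Their bound on its radius grows with $n\epsilon$, where $n$ is the number of states. They suggested fine-tuning the shared model locally, and left the design of personalized methods open.

**Motivation and Scope of this Work.** The question behind that paper concerns all algorithms: *how accurately can an agent learn its own value function when it may use data from different Markov processes?* Supervised learning suggests an answer. When the agents' optimal parameters lie in a ball, either one shared model or purely local training is rate-optimal (Chen et al., 2023). One might therefore expect FRL to reduce to a choice between these two options.

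We show that it does not. Closeness of transition kernels constrains value functions much more than a ball does. An error of size $\epsilon$ per transition can grow into an error of size $\epsilon\lambda$ in the value function, but only in about $d/\lambda$ directions. An agent should spend its own samples on those directions and rely on the federation for the rest.

### 1.1 Our Contributions

1. **The minimax rate.** Theorems 2 and 3 give upper and lower bounds that match in $N$, $T$, $d$, $H$ and $\epsilon$ up to logarithmic factors, under Markovian sampling. They identify the heterogeneity level up to which a linear speedup is possible for an agent's own value function.

2. **A polynomial gain from personalization.** Between the shared and local regimes lies a range of sample sizes, spanning a factor of up to $d^3$, in which the cost of heterogeneity decays as $T^{-2/3}$. We are not aware of an earlier result exhibiting this regime, even for tabular models.

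3. **A Bellman operator of small effective dimension.** Theorem 1 constructs one operator that moves every agent's value function by $\tilde O(\epsilon\lambda)$ and has effective dimension $\tilde O(d/\lambda)$. This is our main technical result.

4. **An optimal algorithm.** `ClockTD` learns this operator federatively. When $\epsilon\le d^{-2}$, it needs only least-squares regressions and two communication rounds, with $O(d^2)$ numbers sent per agent.

### 1.2 Related Work

1. **Heterogeneous FRL.** Wang et al. (2024) introduced the heterogeneity model and the virtual process used below. They allow arbitrary features, whereas we assume a linear model (Jin et al., 2020). Mangold et al. (2024) and Zhu et al. (2026) remove the bias with respect to the root of the averaged TD equation, which is generally no agent's own solution.

2. **Personalization.** Labbi et al. (2026) mix local and averaged updates. Under i.i.d. sampling, their method converges to each agent's solution and has a linear speedup when the problems are sufficiently close. Zhang and Azizan (2026) obtain heterogeneity-dependent speedups using density ratios between the agents' distributions, which our model does not supply. Wang, Yang and Su (2026) personalize through a shared representation. The closest minimax result we know is that of Chen et al. (2023), where similarity is imposed directly on the solutions.

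3. **Technical background.** Entrywise perturbation theory for Markov chains goes back to O'Cinneide (1993). Zhang et al. (2024) use linear structure to obtain horizon-free regret. State-dependent bootstrapping appears in Sutton (1995) and, with optimality guarantees, in Mou and Qian (2024). Our effective dimension is a coverability coefficient in the sense of Xie et al. (2023). The proofs also use barycentric spanners (Awerbuch and Kleinberg, 2008), the total-variance argument of Azar et al. (2013), and discrete forms of Tanaka's formula and Doob's upcrossing inequality.

## 2 Model and Problem Formulation

The agents share a finite state space $\mathcal S$ and evaluate a common policy. In the environment of agent $i$, the policy induces a Markov reward process (MRP) with transition matrix $P_i$ and reward $R_i:\mathcal S\to[0,1]$. The discount factor is $\gamma$, and $H=1/(1-\gamma)\ge4$. The normalized value function is
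$$v_i=(1-\gamma)G_iR_i,\qquad G_i=(I-\gamma P_i)^{-1}.$$
It takes values in $[0,1]$. For unnormalized values, multiply all squared errors by $H^2$.

Agent $i$ observes the states and rewards along $T$ consecutive transitions, starting from an arbitrary state. Trajectories are independent across agents.

**Assumption 1 (Linear model).** A known feature matrix $\Phi$ has at most $d$ columns, where $d\ge3$, and its rows satisfy $\|\phi(s)\|\le1$. Its column span $\mathcal F$ contains every $R_i$ and every column of every $P_i$.

Thus $P_i$ has rank at most $d$, and $v_i\in\mathcal F$ is agent $i$'s normalized TD(0) fixed point. Tabular models are the case $\Phi=I$.

**Assumption 2 (Mixing and excitation).** Each $P_i$ has a stationary distribution $\pi_i$ with $\max_s d_{TV}(P_i^t(s,\cdot),\pi_i)\le2e^{-t/H}$ for all $t$. With $D_i=\operatorname{diag}(\pi_i)$, we have $\Sigma_i=\Phi^\top D_i\Phi\succeq\omega I$, where $0<\omega\le1/d$.

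**Objective.** Agent $j$ outputs a function $\hat v_j$, which may depend on all the data. The risk of a procedure is $\max_j\mathbb E\|\hat v_j-v_j\|_{D_j}^2$. We seek the smallest achievable worst-case risk.

Inequalities between vectors or matrices are entrywise, except for the semidefinite order $\preceq$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set $L=\log(eNT)$.

## 3 Heterogeneous Federated RL

**Assumption 3 (Heterogeneity).** For some $\epsilon\in[0,1]$ and all $i,j,s,s'$,
$$|P_i(s,s')-P_j(s,s')|\le\epsilon P_i(s,s'),\qquad |R_i(s)-R_j(s)|\le\epsilon.$$

The kernel condition is Assumption 1 of Wang et al. (2024). The reward condition follows from their Assumption 2 when their reward parameter is at most $\epsilon$.

**Impact of Heterogeneity on Value Functions.** We begin with a supporting bound in the style of O'Cinneide, proved in Appendix A.

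**Proposition 1.** *For all $i,j$, we have $\pi_i\le e^{Cd\epsilon}\pi_j$ and $\|v_i-v_j\|_\infty\le C\epsilon\min\{d,\sqrt H\}$.*

This controls the bias of a shared model. To do better, we must also control the number of directions in which the bias can be large.

### 3.1 The Virtual MRP and a Stopped Bellman Operator

Let $\bar P=\frac1N\sum_iP_i$ be the kernel of the virtual MRP, and let $\bar v=\frac1N\sum_iv_i$. For a function $h$, write
$$\nabla h(x,x')=|h(x')-h(x)|.$$
If $0\le h\le1$, this is within $1/H$ of the absolute TD error of $h$. Let $\mathcal H$ be the set of functions $h:\mathcal S\to[0,1]$ satisfying
$$|h(x)-\bar Ph(x)|\le\epsilon\sum_{x'}\bar P(x,x')\nabla h(x,x')+\frac5H\qquad\text{for all }x.\tag{1}$$
Every $v_i$ satisfies (1), even with $1/H$ in place of $5/H$. Indeed, $|v_i-P_iv_i|\le1/H$, the rows of $P_i-\bar P$ sum to zero, and $|P_i-\bar P|\le\epsilon\bar P$.

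A *clock* is a function $\kappa:\mathcal S^2\to[0,1]$. We call it *admissible* in either of two cases:

- **(a)** $\kappa=\sup_{h\in\mathcal G}\nabla h$ for a set $\mathcal G$ with $\{v_1,\dots,v_N\}\subseteq\mathcal G\subseteq\mathcal H$.
- **(b)** $\epsilon\le d^{-2}$, and $\kappa=\nabla h$ for some $h:\mathcal S\to[0,1]$ with $\|h-\bar v\|_\infty\le1/H$.

Fix a budget $\lambda\ge2$. Along a trajectory $X_0,X_1,\dots$, the clock rings at each time $t\ge2$ with probability $\kappa(X_{t-1},X_t)/\lambda$, using independent coins. Let $\zeta$ be the first ringing time plus a delay of $k_0=\lceil\log_2d\rceil$ steps, with $\zeta=\infty$ if the clock never rings. With expectations taken under $P_i$ from $X_0=y$, define
$$\mathcal T_if(y)=\mathbb E\Big[(1-\gamma)\sum_{t<\zeta}\gamma^tR_i(X_t)+\gamma^\zeta f(X_\zeta)\Big],\qquad K_i(y,x)=\mathbb E\big[\gamma^\zeta\mathbf 1\{X_\zeta=x\}\big].$$
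The matrix $K_i$ is the linear part of $\mathcal T_i$. We measure the effective dimension of a nonnegative matrix by
$$\mathsf C(M)=\sum_x\max_yM(y,x).$$

**Theorem 1 (Small bias and small effective dimension).** *Suppose Assumptions 1 and 3 hold with $\epsilon\le c/d$, and let $\kappa$ be admissible. For every $\lambda\ge2$ and all $i,j$:*

1. $\|\mathcal T_iv_j-v_j\|_\infty\le C\epsilon(\lambda+\log d)$.
2. $\mathsf C(K_i)\le Cd\log(dH)/\lambda$.
3. $K_i\le CK_j$.

**Discussion.** By part 1, an agent may pass its value function through another agent's operator at a cost of about $\epsilon\lambda$. By part 2, doing so retains only about $d/\lambda$ dimensions of estimation noise. Part 3 lets the agent use its own trajectory to sample the states at which the other agents stop. The proof is in Appendix B.

## 4 Federated TD Algorithm

Each agent first converts its trajectory into episodes. Put $\ell=\lceil3HL\rceil$ and $m=\lfloor T/(6\ell)\rfloor$, and form three batches of $m$ blocks, each block of length $2\ell$. In each block, discard $\ell$ steps and call the subsequent states $X_0,X_1,\dots$. Draw an independent time $\Gamma$ with $\mathbb P(\Gamma=t)=(1-\gamma)\gamma^t$, capped at $\ell$. The return of the episode is $Y=R_i(X_\Gamma)$.

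Regression means ordinary least squares, and "clip" means truncation to $[0,1]$.

> **Algorithm 1: `ClockTD` with budget $\lambda$**
>
> 1. **Clock (batch 1).** Agent $i$ regresses $Y$ on $\phi(X_0)$, obtaining $v_i^{\rm loc}$. The server forms $v^{\rm avg}=\frac1N\sum_iv_i^{\rm loc}$. If $\epsilon\le d^{-2}$, set $\kappa=\nabla\operatorname{clip}(v^{\rm avg})$. Otherwise use the clock defined by (2) below.
> 2. **Shared operator (batch 2).** Each agent regresses $Y\mathbf 1\{\zeta>\Gamma\}$ and each coordinate of $\phi(X_\zeta)\mathbf 1\{\zeta\le\Gamma\}$ on $\phi(X_0)$. The server averages the coefficients into a vector $\hat a$ and a matrix $\hat K$, with one column per coordinate, and broadcasts them.
> 3. **Own estimate (batch 3).** Agent $j$ tosses a fair coin for each episode. On heads it records $(X_0,Y)$. On tails it records $(X_\zeta,Y)$ if $\zeta\le\Gamma$, and nothing otherwise. Regression on these pairs gives $\tilde\theta_j$.
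> 4. **Output.** Agent $j$ returns $\hat v_j=\operatorname{clip}\big(\Phi(\hat a+\hat K\tilde\theta_j)\big)$.

The order is the reverse of fine-tuning. The agent first makes a noisy, unbiased estimate of its own, and the federation's operator then smooths it.

For $\epsilon>d^{-2}$ we use a more expensive clock. Let $\hat Pf$ be the average over agents of the batch-1 regressions of $f(X_1)$ on $\phi(X_0)$. Set $\kappa=\sup_{h\in\mathcal G}\nabla h$, or $\kappa=0$ if $\mathcal G$ is empty, where
$$\mathcal G=\Big\{h\in\mathcal F:\ 0\le h\le1,\ \ |h(x)-\hat Ph(x)|\le\epsilon\big(\hat P|h-h(x)|\big)(x)+\tfrac3H\ \text{ for all }x\Big\}.\tag{2}$$
We make no claim about the computation or communication needed for this second clock.

## 5 Main Result and Analysis

Define
$$r=\frac{dH}{T},\qquad r^*=\frac rN+\min\big\{\epsilon^2H,\ \epsilon^2d^2,\ (\epsilon r)^{2/3},\ r\big\}.$$

**Theorem 2 (Main Result).** *Suppose Assumptions 1–3 hold and*
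$$\epsilon\le c/d,\qquad T\ge CHL^2/\omega,\qquad NT\ge CdH^3L^2/\omega.\tag{3}$$
*For every $\lambda\ge2$ and every agent $j$, `ClockTD` satisfies*
$$\mathbb E\|\hat v_j-v_j\|_{D_j}^2\le CL^2\Big(\frac rN+\frac r\lambda+\epsilon^2\lambda^2\Big).\tag{4}$$
*Moreover, one of $\operatorname{clip}(v_j^{\rm loc})$, $\operatorname{clip}(v^{\rm avg})$ and `ClockTD` with $\lambda=2(r/\epsilon^2)^{1/3}$ has risk at most $CL^2r^*$. The choice depends only on $(\epsilon,d,H,T)$.*

**Theorem 3 (Lower Bound).** *Let $T\ge dH$ and $\epsilon\in[0,1]$. Every procedure, even with access to all trajectories, has risk at least $cr^*$ on some tabular instance satisfying Assumptions 1–3. If $N\ge2$ and the procedure gives all agents the same output, its worst-case risk is also at least $c\min\{1,\epsilon^2H,\epsilon^2d^2\}$.*

The proofs are in Appendices C and D.

**Discussion.** For long horizons, $H\ge d^2$, there are three regimes.

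| Samples per agent | Cost of heterogeneity | Optimal method |
|---|---|---|
| $T\le H/(\epsilon d)^2$ | $\epsilon^2d^2$ | shared model |
| $H/(\epsilon d)^2\le T\le dH/\epsilon^2$ | $(\epsilon dH/T)^{2/3}$ | `ClockTD` |
| $T\ge dH/\epsilon^2$ | $dH/T$ | local training |

Consider the point $r=\epsilon^2d^2$, with $N\ge d^{2/3}$. Every shared model has worst-case risk $\Omega(r)$. So does every method without communication, by Theorem 3 with $N=1$. Under (3), `ClockTD` has risk $\tilde O(r/d^{2/3})$.

The theorems also locate the boundary of linear speedup. For $N\ge2$, the heterogeneity term in $r^*$ is at most $r/N$ exactly when
$$\epsilon\,\min\{\sqrt H,\ d,\ N\}\le\sqrt{\frac{dH}{NT}}.$$
A shared model needs this condition with $\min\{\sqrt H,d\}$ on the left. A small federation can therefore tolerate more heterogeneity if it personalizes.

### 5.1 Main Technical Challenges and Overview of the Analysis

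**Challenges.** Elapsed time is a poor measure of sensitivity. A diffusive walk across $\lambda$ states amplifies a relative perturbation $\lambda$-fold. A single state with an equally long holding time does not amplify it. The accumulated absolute TD error distinguishes these cases, which is why we use it as a clock.

The difficulty is to show that this clock reduces dimension. The total variation of a value function along a trajectory is $O(d)$ in expectation, and the kernel has rank at most $d$. Combining these facts gives only $\mathsf C(K_i)=O(d^2/\lambda)$. This is no better than the trivial bound $d$ throughout the relevant range $\lambda\le d$. We must save a factor of $d$, for a single clock that serves all agents.

**Proof Sketch for Theorem 2.** We group the jumps of a value function by dyadic size $\delta$. Jumps of size $\delta$ that start within $O(\delta)$ of a given level have bounded total length in expectation. Unless a jump is followed by a much larger one, the state reached one step later reveals that level. So each column of the stopping matrix receives its mass from rows whose total mass is logarithmic, and these rows lie in a $d$-dimensional space. This saves the factor of $d$. The remaining jumps are charged to their successors, which explains the delay $k_0$. Given Theorem 1, a bias–variance calculation yields (4).

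## 6 Conclusion

For linear MRPs with multiplicatively close kernels, we have characterized the value of other agents' data up to logarithmic factors. The characterization includes a $T^{-2/3}$ regime in which collaboration and personalization are both necessary.

Several cases remain open. Our upper bound uses the value of $\epsilon$ and requires (3). We do not have an efficient clock for $d^{-2}<\epsilon\le c/d$. We also do not know the rate for misspecified features, for chains that mix more slowly than the horizon, or for control.

## Appendix A. Perturbation Bounds: Proof of Proposition 1

In this appendix $\gamma\in(0,1)$ is arbitrary. For a stochastic matrix $P$, let $G=(I-\gamma P)^{-1}$ and
$$\sigma_h(x)=\sum_{x'}P(x,x')\,|h(x')-Ph(x)|.$$
A *potential* is a function $h=Gu$ with $u\ge0$. Two stochastic matrices are *$\epsilon$-close* if $|P-P'|\le\epsilon\min\{P,P'\}$. Under Assumption 3, any two of $P_1,\dots,P_N,\bar P$ are $\epsilon$-close.

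**Lemma 1.** *Suppose $0\le Q\le P\le\Lambda Q$ for a matrix $Q$ of rank at most $d$. Every potential $h$ satisfies $\gamma G\sigma_h\le2(3+2\Lambda)(d+1)\,h$.*

*Proof.* For $t\in\mathbb R$, put
$$g_t=P|h-t|-|Ph-t|=2\big[(Ph)\wedge t-P(h\wedge t)\big]\ge0.$$
The map $t\mapsto g_t(x)$ is 2-Lipschitz, and it equals $\sigma_h(x)$ at $t=Ph(x)$. For $t<0$ we have $g_t=0$. For $t\ge0$, the inequality $\gamma Ph\le h$ gives $\gamma g_t\le2(I-\gamma P)(h\wedge t)$. Hence $\gamma Gg_t\le2h$ for every $t$.

Fix a state $y$. If $h(y)=0$, then $Gg_t(y)=0$ for all $t$, so $G\sigma_h(y)=0$. Otherwise let $\nu=\gamma G(y,\cdot)/(2h(y))$, so that $\nu(g_t)\le1$ for all $t$.

Suppose that $\nu(\sigma_h)>(3+2\Lambda)(d+1)$. For each $x$, place mass $\nu(x)\sigma_h(x)$ at the real number $Ph(x)$. A single point $t$ receives mass at most $\nu(g_t)\le1$. Sweeping from the left, we find $t_0<\dots<t_{d+1}$ such that each $I_l=(t_{l-1},t_l]$ has mass in $(2+2\Lambda,3+2\Lambda]$.

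Let $c_l$ be the midpoint of $I_l$, and define
$$\psi_l(w)=\tfrac12|w-t_{l-1}|+\tfrac12|w-t_l|-|w-c_l|.$$
This function vanishes outside $I_l$, and on $I_l$ it is the distance to the nearer endpoint. By the definition of $g_t$,
$$P\psi_l(h)=\psi_l(Ph)+\tfrac12(g_{t_{l-1}}+g_{t_l})-g_{c_l}.$$
Where $Ph\notin I_l$, the right side is at most $\frac12(g_{t_{l-1}}+g_{t_l})$. Where $Ph\in I_l$, the Lipschitz property gives $\sigma_h\le g_{t_{l-1}}+g_{t_l}+2\psi_l(Ph)$, so the right side is at least $\sigma_h/2-g_{c_l}$.

The $(d+1)\times(d+1)$ nonnegative matrix
$$B_{kl}=\sum_{x:\,Ph(x)\in I_k}\nu(x)\,(Q\psi_l(h))(x)$$
therefore satisfies $\sum_{k\ne l}B_{kl}\le1$ and $B_{ll}>\big((1+\Lambda)-1\big)/\Lambda=1$. It is strictly diagonally dominant by columns, hence nonsingular. But it factors through $Q$, a contradiction. ∎

**Lemma 2.** *Let $P$ be as in Lemma 1 with $\Lambda\le2$. Let $P'$ be $\epsilon$-close to $P$, with $\epsilon\le1$ and resolvent $G'$. Then $e^{-Cd\epsilon}G\le G'\le e^{Cd\epsilon}G$. For $0\le R\le1$,*
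$$(1-\gamma)\|G'R-GR\|_\infty\le C\epsilon\min\{d,\sqrt H\}.$$

*Proof.* For $s\in[0,1]$, the matrix $P^{(s)}=P+s(P'-P)$ satisfies Lemma 1 with $Q/2$ and $\Lambda=8$. Let $h_s=G^{(s)}u$ with $u\ge0$. Its derivative in $s$ is $\dot h_s=\gamma G^{(s)}(P'-P)h_s$. The rows of $P'-P$ sum to zero and $|P'-P|\le\epsilon P^{(s)}$. Computing $\sigma$ under $P^{(s)}$, we get
$$|\dot h_s|\le\epsilon\gamma G^{(s)}\sigma_{h_s}\le Cd\epsilon\,h_s.$$
Integrating gives the resolvent bounds. Taking $u=(1-\gamma)R$, so that $h_s\le1$, gives the bound $Cd\epsilon$.

For this choice of $u$, dropping the index $s$,
$$\gamma^2\sigma_h^2\le\gamma^2P(h^2)-(h-u)^2\le\gamma P(h^2)-h^2+2/H.$$
Thus $\gamma^2G\sigma_h^2\le2$, and Cauchy–Schwarz gives $\gamma G\sigma_h\le\sqrt{2H}$. ∎

Apply Lemma 2 to $P_i$ and $P_j$. Multiplying the resolvent bound by $1-\gamma$ and letting $\gamma\to1$ gives the claim on $\pi_i$. Changing the reward moves the value by at most a further $\epsilon$. This proves Proposition 1.

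## Appendix B. Properties of the Stopped Operator: Proof of Theorem 1

Here $P=\bar P$ and $G=(I-\gamma P)^{-1}$. The columns of $P$ lie in $\mathcal F$, so its rank is at most $d$. For a function $e$ on $\mathcal S^2$, let $[e]$ be the matrix with entries $P(x,x')e(x,x')$. For a potential $h$, put $h^+=h+(1-\gamma)GPh$. Since $(1-\gamma)GP$ is stochastic, any family of potentials satisfies $\|\sum_zh_z^+\|_\infty\le2\|\sum_zh_z\|_\infty$.

### B.1 Auxiliary lemmas

The functional $\mathsf C$ is monotone and subadditive, and $\mathsf C(MP)\le\mathsf C(M)$.

**Lemma 3.** *A nonnegative matrix of rank at most $d$ with row sums at most $B$ has $\mathsf C(M)\le dB$.*

*Proof.* Among the rows, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of this basis with coefficients in $[-1,1]$. Every row is therefore bounded entrywise by the sum of the basis rows. ∎

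**Lemma 4.** *Let $h$ be a potential, $a\in\mathbb R$ and $\delta>0$. Let $q(x)=P(x,\{x':\nabla h(x,x')>\delta\})$. Then*
$$G[\nabla h]\mathbf 1\le Cd\,h^+,\qquad \delta\,G\big(q\,\mathbf 1\{|h-a|\le10\delta\}\big)\le44\,h^+.$$

*Proof.* Write $h=Gu$. Then $|Ph-h|\le u+(1-\gamma)Ph$, so $G|Ph-h|\le h^+$. The first claim follows from $[\nabla h]\mathbf 1\le\sigma_h+|Ph-h|$ and Lemma 1.

Let $\varphi(0)=0$, and let $\varphi'(w)$ be $(w-a)/(11\delta)$ truncated to $[-1,1]$. Then $\varphi$ is convex and 1-Lipschitz. If $|w-a|\le10\delta$ and $|w'-w|>\delta$, then $\varphi(w')-\varphi(w)-\varphi'(w)(w'-w)\ge\delta/22$. Consequently,
$$\frac{\delta}{22}\,q\,\mathbf 1\{|h-a|\le10\delta\}\le(P-I)\varphi(h)+|Ph-h|.$$
Apply $G$. Since $G(P-I)=-I+(1-\gamma)GP$ and $|\varphi(h)|\le h$, each term on the right contributes at most $h^+$. ∎

### B.2 Admissible clocks

For $b\ge0$, define
$$\kappa_b(x,x')=\sum_zb(z)\,|G(x',z)-G(x,z)|,\qquad \mathsf Vb=[\kappa_b]\mathbf 1.$$
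If $|u|\le b$, then $\nabla(Gu)\le\kappa_b$. The operator $\mathsf V$ is linear and preserves nonnegativity. Summing Lemma 4 over the potentials $b(z)G(\cdot,z)$ gives
$$\|G\mathsf Vb\|_\infty\le C_1d\,\|Gb\|_\infty\tag{5}$$
for an absolute constant $C_1$. We choose $c$ in Theorem 1 so that $C_1d\epsilon\le1/2$.

**Lemma 5.** *If $\kappa$ is admissible, there are $b\ge0$ and $e\ge0$ such that*
$$\kappa\le\kappa_b+2/H,\qquad \|Gb\|_\infty\le12,\qquad \nabla v_j\le\kappa+e\ \text{ for all }j,\qquad \|G[e]\mathbf 1\|_\infty\le C.$$

*Proof.* Let $b=\sum_{k\ge0}(\epsilon\mathsf V)^k(6/H)\mathbf 1$. By (5), the series converges and $\|Gb\|_\infty\le12$.

For $h\in\mathcal H$, put $u=|h-\gamma Ph|$. Then $\nabla h\le\kappa_u$, so (1) gives $u\le\epsilon\mathsf Vu+6/H$. Iterating, and using $(\epsilon\mathsf V)^ku\to0$, gives $u\le b$. Thus $\nabla h\le\kappa_b$ for all $h\in\mathcal H$. This settles case (a), with $e=0$.

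In case (b), $\kappa\le\nabla\bar v+2/H\le\kappa_b+2/H$. Moreover,
$$(I-\gamma P)v_i=(1-\gamma)R_i+\gamma(P_i-P)v_i,\qquad |(P_i-P)v_i|\le\epsilon\mathsf Vb.$$
Hence $|(I-\gamma P)(v_j-\bar v)|\le b'$, where $b'=\epsilon(\mathbf 1/H+2\mathsf Vb)$. Take $e=\kappa_{b'}+2/H$. Two applications of (5) give $\|G[e]\mathbf 1\|_\infty\le C\epsilon d^2+2\le C$. ∎

### B.3 The key inequality

**Lemma 6.** *If $b\ge0$ and $\|Gb\|_\infty\le12$, then $\mathsf C\big(PG[\kappa_b]P^{k_0}\big)\le Cd\log(dH)$.*

*Proof.* Define the potentials $h_z=b(z)(PG)(\cdot,z)$, and put $\beta_z=\|h_z\|_\infty$ and $\kappa^\circ=\sum_z\nabla h_z$. We have $\sum_zh_z\le12$, so Lemma 3 gives $\sum_z\beta_z\le12d$.

Since $G=I+\gamma PG$,
$$\kappa_b(x,x')\le b(x)+b(x')+\kappa^\circ(x,x').$$
The first two terms contribute matrices of rank at most $d$ with row sums at most 12. By Lemma 3, it remains to bound $\mathsf C(J_{k_0})$, where $J_k=PG[\kappa^\circ]P^k$. Lemmas 3 and 4 give the initial estimate $\mathsf C(J_0)\le Cd^2$.

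Ignore indices with $\beta_z=0$. Let $\Delta_z=\{2^{-l}\beta_z:1\le l\le\lceil\log_2(dH)\rceil\}$. We claim that, for any three states $x,x',w$,
$$\nabla h_z(x,x')\le\tfrac14\nabla h_z(x',w)+\frac{\beta_z}{dH}+\sum_{\delta\in\Delta_z}2\delta\,\chi_{z,\delta}(x,x',w),\tag{6}$$
where
$$\chi_{z,\delta}(x,x',w)=\mathbf 1\{\nabla h_z(x,x')>\delta,\ \ |h_z(x)-h_z(w)|\le10\delta\}.$$
To see this, suppose the left side exceeds each of the first two terms. Choose $\delta\in\Delta_z$ with $\delta<\nabla h_z(x,x')\le2\delta$. Then $\nabla h_z(x',w)\le8\delta$, so $\chi_{z,\delta}=1$.

Multiply (6) by $(PG)(y,x)P(x,x')P(x',w)$ and sum over $z,x,x'$. Using $GP\le G/\gamma\le2G$, we obtain
$$J_1\le\tfrac12J_0+\tfrac{12}{H}PGP^2+E.\tag{7}$$
Here $E(y,w)=\eta_{y,w}(w)$, where $\eta_{y,w}$ is the row vector
$$\eta_{y,w}=\sum_z\sum_{\delta\in\Delta_z}2\delta\sum_{x,x'}(PG)(y,x)\,P(x,x')\,\chi_{z,\delta}(x,x',w)\,P(x',\cdot).$$

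Each $\eta_{y,w}$ is nonnegative and lies in the row space of $P$. By the second part of Lemma 4, with $a=h_z(w)$, its total mass is at most
$$88\,\lceil\log_2(dH)\rceil\sum_z(Ph_z^+)(y)\le C\log(dH).$$
Apply Lemma 3 to the matrix whose rows are all the vectors $\eta_{y,w}$. This gives $\mathsf C(E)\le Cd\log(dH)$. The middle term of (7) has $\mathsf C\le12d$.

Multiplying (7) on the right by $P^k$ now yields
$$\mathsf C(J_{k+1})\le\tfrac12\mathsf C(J_k)+Cd\log(dH).$$
Since $2^{-k_0}\le1/d$, the lemma follows. ∎

### B.4 Proof of Theorem 1

By Lemma 2, $G_i\le CG$.

*Part 1.* Telescoping up to the stopping time gives
$$\mathcal T_iv_j(y)-v_j(y)=\mathbb E\sum_{t<\zeta}\gamma^t\big[(1-\gamma)(R_i-R_j)+\gamma(P_i-P_j)v_j\big](X_t).$$
We have $|(P_i-P_j)v_j|(x)\le\epsilon\sum_{x'}P_i(x,x')\nabla v_j(x,x')$, and the event $\{t<\zeta\}$ is determined by time $t$. By Lemma 5, the absolute value of the display is at most
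$$\epsilon+\epsilon\,\mathbb E\sum_{t=1}^{\zeta}\gamma^{t-1}(\kappa+e)(X_{t-1},X_t).$$
The terms in $e$ have expected sum at most $C\|G[e]\mathbf 1\|_\infty\le C$. From time 2 through the first ring, the expected sum of $\kappa/\lambda$ is the probability of ringing, which is at most 1. There are at most $k_0+1$ other steps. This proves part 1.

*Part 2.* Let $W_i(x,x')=P_i(x,x')\kappa(x,x')/\lambda$. Splitting the path at the first ring gives
$$K_i=\gamma P_i\,\big(I-\gamma(P_i-W_i)\big)^{-1}\,\gamma W_i\,(\gamma P_i)^{k_0}.\tag{8}$$
The inverse is at most $G_i\le CG$, and $(1+\epsilon)^{k_0+2}\le C$. Hence
$$K_i\le\frac C\lambda\,PG\,[\kappa_b+2/H]\,P^{k_0}.$$
Lemma 6 handles $\kappa_b$, and Lemma 3 handles the constant $2/H$.

*Part 3.* Complete $P_i-W_i$ to a stochastic matrix $P_i^\dagger$ by sending the missing mass to a new absorbing state. The matrices $P_i^\dagger$ and $P_j^\dagger$ are $\epsilon$-close.

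Replace the $\mathcal S\times\mathcal S$ block of $P_i^\dagger$ by $P_i/2$. The resulting matrix $Q$ has rank at most $d+2$, and $Q\le P_i^\dagger\le2Q$ because $\kappa/\lambda\le1/2$. By Lemma 2, the inverses in (8) for $i$ and $j$ agree up to a constant factor. Each of the other $k_0+2$ factors agrees up to a factor $1+\epsilon$. ∎

## Appendix C. Proof of Theorem 2

### C.1 From Markovian samples to independent episodes

Given the earlier blocks, the first retained state of a block is within total variation $2e^{-3L}$ of $\pi_i$. Capping changes $\Gamma$ with probability at most $e^{-3L}$. Coupling block by block, we may assume, outside an event of probability at most $1/(NT)$, that all episodes are independent, start from $\pi_i$ and are uncapped.

Outputs are clipped, so events of probability $O(1/(NT))$ add at most $O(r/N)$ to the risk. Clipping never increases the error. By (3),
$$m\ge\frac{cT}{HL},\qquad m\ge\frac{C'L}{\omega},\qquad Nm\ge\frac{C'dH^2L}{\omega},\qquad \log(dH/\omega)\le2L,$$
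where $C'$ can be made as large as needed.

### C.2 Regression estimates

Treat an unrecorded episode in step 3 as having feature vector zero and response zero. Given the clock, every regression uses $m$ i.i.d. samples whose feature second-moment matrix satisfies $\Sigma\succeq(\omega/2)I$. In step 3, the recorded state has the sub-probability law
$$\rho=\tfrac12(\pi_j+\pi_jK_j).$$

The matrix Chernoff bound (Tropp, 2012) states the following. If $m$ i.i.d. positive semidefinite matrices of dimension at most $d$ have mean $I$ and norm at most $B$, their average is $\succeq I/2$ with probability at least $1-de^{-m/(8B)}$.

Apply this with $B=2/\omega$. With probability at least $1-1/(NT)$, all empirical designs satisfy $\hat\Sigma\succeq\Sigma/2$. Condition on such design points. If the responses have a linear conditional mean and variance at most $s^2$, the fitted coefficients are then unbiased, with covariance $\preceq2s^2\Sigma^{-1}/m$.

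By Proposition 1, $\Sigma_j\preceq C\Sigma_i$. An average of $N$ such regressions on $\phi(X_0)$, one per agent, therefore has variance in the $D_j$-norm at most
$$\frac{2s^2}{N^2m}\sum_i\operatorname{tr}(\Sigma_j\Sigma_i^{-1})\le\frac{Cs^2d}{Nm}.\tag{9}$$
If the responses lie in $[0,1]$, Hoeffding's inequality and a $\frac12$-net of the unit sphere show that the averaged coefficient error $\varepsilon$ satisfies
$$\mathbb P\big(\|\varepsilon\|>1/(2H)\big)\le2\cdot5^d\exp\big(-Nm\omega/(16H^2)\big).\tag{10}$$
Since $\|\phi\|\le1$, this also controls the supremum error of the fitted function.

### C.3 The clock is admissible

Suppose $\epsilon\le d^{-2}$. Since $\mathbb E[Y\mid X_0]=v_i(X_0)$, inequality (10) gives $\|v^{\rm avg}-\bar v\|_\infty\le1/H$ with probability at least $1-1/(NT)$. This is case (b).

Otherwise, consider all functions $f=|h-t|$ with $h\in\mathcal F$, $0\le h\le1$ and $t\in[0,1]$. They have a supremum-norm net of radius $\omega/(6H)$ and size at most $(CH/\omega)^{d+1}$. Each $P_if$ lies in $\mathcal F$, so (10) applies to every element of the net. Also, $\hat P$ is linear, with norm at most $2/\omega$ on bounded functions.

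A union bound shows that, with probability at least $1-1/(NT)$, we have $\|\hat Pf-\bar Pf\|_\infty\le1/H$ for all these $f$. Replacing $\bar P$ by $\hat P$ thus changes the slack in (1) by at most $2/H$. It follows that $\{v_1,\dots,v_N\}\subseteq\mathcal G\subseteq\mathcal H$. This is case (a).

### C.4 Error decomposition

Condition on batch 1, with $\kappa$ admissible, and on the good designs of batches 2 and 3. Put $\tilde v=\Phi\tilde\theta_j$ and $\xi=\tilde v-v_j$.

By the strong Markov property and the memorylessness of $\Gamma$, a response recorded at state $x$ in step 3 has mean $v_j(x)$. Hence $\xi$ has mean zero, and its coefficient covariance is $\preceq2\Sigma_\rho^{-1}/m$, where $\Sigma_\rho=\sum_x\rho(x)\phi(x)\phi(x)^\top$. In particular, $\mathbb E\tilde v(x)^2\le1+4/(m\omega)\le2$ for every $x$.

Let $\mathcal T=\frac1N\sum_i\mathcal T_i$ and $K=\frac1N\sum_iK_i$. Before clipping, the error is
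$$\big[\Phi(\hat a+\hat K\tilde\theta_j)-\mathcal T\tilde v\big]+K\xi+\big[\mathcal Tv_j-v_j\big].$$

*First term.* By linearity, $\Phi(\hat a+\hat K\tilde\theta_j)$ is the average of the batch-2 regressions with response $Y\mathbf 1\{\zeta>\Gamma\}+\tilde v(X_\zeta)\mathbf 1\{\zeta\le\Gamma\}$. Given $\tilde v$ and $X_0$, this response has mean $\mathcal T_i\tilde v(X_0)$.

The clock ignores the first transition, so $\mathcal T_i\tilde v=(1-\gamma)R_i+\gamma P_ig$ for some function $g$. Thus $\mathcal T_i\tilde v\in\mathcal F$. The function $\tilde v$ is independent of batch 2, and after averaging over it, the conditional second moment of each response is at most 2. The calculation in (9) bounds the expected squared norm of the first term by $Cd/(Nm)$.

*Second term.* For $\pi_j(y)>0$, the covariance bound and Cauchy–Schwarz give
$$\mathbb E\,(K\xi)(y)^2\le\frac2m\sup_{0\ne f\in\mathcal F}\frac{(Kf)(y)^2}{\rho(f^2)}\le\frac2m\sum_{x:\rho(x)>0}\frac{K(y,x)^2}{\rho(x)}.$$
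Now use $K\le CK_j$, $\pi_jK_j\le2\rho$ and part 2 of Theorem 1:
$$\mathbb E\|K\xi\|_{D_j}^2\le\frac Cm\sum_{x:\rho(x)>0}\max_yK_j(y,x)\,\frac{(\pi_jK_j)(x)}{\rho(x)}\le\frac{Cd\log(dH)}{\lambda m}.$$

*Third term.* By part 1 of Theorem 1, its squared norm is at most $C\epsilon^2(\lambda+\log d)^2$.

Since $d/m\le CLr$, these three bounds prove (4).

### C.5 Parameter selection

The local estimate has risk at most $CLr$. By (9) and Proposition 1, the averaged estimate has risk at most $CLr/N+C\epsilon^2\min\{H,d^2\}$. These cover every case except the one in which $(\epsilon r)^{2/3}$ is strictly the smallest term of the minimum. In that case $0<\epsilon^2<r$, so $\lambda=2(r/\epsilon^2)^{1/3}\ge2$, and (4) gives $CL^2r^*$. ∎

## Appendix D. Proof of Theorem 3

**Construction.** Fix an integer $\lambda$ with $3\le\lambda\le\min\{d,3\sqrt H\}$. Put
$$k=\lfloor d/\lambda\rfloor\ge\frac d{2\lambda},\qquad \vartheta=\frac{2\pi}\lambda,\qquad p=\frac{\lambda^2}{36H}\le\frac14.$$
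The state space consists of $k$ cycles: $\mathcal S=\{1,\dots,k\}\times\mathbb Z_\lambda$. Take $\Phi=I$ and $R(l,x)=(1+\cos\vartheta x)/2$.

For $s\in\{\pm1\}^k$ and $0\le\eta\le1/\lambda$, the kernel $P_s$ acts from $(l,x)$ as follows:

- With probability $2/H$, it jumps to a uniformly random state.
- With probability $p(1\pm\eta s_l)$, it moves to $(l,x\pm1)$.
- Otherwise it stays in place.

The kernel is doubly stochastic, and its distance to the uniform distribution after $t$ steps is at most $(1-2/H)^t$. Assumptions 1 and 2 hold.

**Separation.** The function equal to $e^{\mathrm i\vartheta x}$ on cycle $l$ and zero elsewhere is an eigenfunction of $P_s$. Its eigenvalue is $1-2/H-2p(1-\cos\vartheta)+2\mathrm ip\eta s_l\sin\vartheta$. Therefore
$$v_s(l,x)=\frac12+\frac12\operatorname{Re}\frac{e^{\mathrm i\vartheta x}}{\alpha-\mathrm is_l\beta},$$
where
$$\alpha=1+2\gamma+2\gamma Hp(1-\cos\vartheta)\in[1,5],\qquad \beta=\frac{\gamma\eta\lambda^2\sin\vartheta}{18}\in\Big[\frac{\eta\lambda}{10},\,1\Big].$$
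The values on cycle $l$ depend only on $s_l$. Flipping $s_l$ changes them by a function whose mean square over the cycle is
$$\Delta=\frac{\beta^2}{2(\alpha^2+\beta^2)^2}\ge c\eta^2\lambda^2.\tag{11}$$

**Information.** Suppose $M\ge T$ of the observed transitions are generated by $P_s$, and the remaining data do not depend on $s$. Flipping $s_l$ affects only transitions out of cycle $l$. For one such transition, the KL divergence is at most the $\chi^2$ divergence, which is at most
$$\frac{2(2p\eta)^2}{p(1-\eta)}\le\frac{\eta^2\lambda^2}{3H}.$$
The expected numbers of transitions out of the $k$ cycles sum to $M$. By the chain rule, the KL divergence caused by flipping $s_l$, averaged over $l$, is at most $M\eta^2\lambda^2/(3kH)$.

Assume that $\eta^2\lambda^2\le kH/M$. This implies $\eta\le1/\lambda$, because $T\ge dH$. By the Pinsker and Jensen inequalities, the total variation distance caused by a flip, averaged over $s$ and $l$, satisfies $\overline{TV}\le1/2$.

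We now apply Assouad's argument (Yu, 1997). On each cycle, an estimate's losses against the two possible value functions sum to at least $\Delta/2$. For uniform $s$, the expected loss is therefore at least
$$\frac\Delta4\,(1-\overline{TV})\ge c\eta^2\lambda^2.\tag{12}$$

**The term $r/N$.** Give every agent the kernel $P_s$. Take $\lambda=3$, $M=NT$ and $\eta^2\lambda^2=kH/M$. Then (12) gives $cr/N$.

**The heterogeneity term.** Give agent 1 the kernel $P_s$, and give every other agent the kernel with $\eta=0$. Assumption 3 holds when $\eta\le\epsilon/2$. Taking $M=T$ and the largest allowed $\eta$ in (12) gives
$$c\min\{\epsilon^2\lambda^2,\ r/\lambda\}.$$
For $\epsilon>0$, choose the allowed integer $\lambda$ nearest to $\lambda^*=(r/\epsilon^2)^{1/3}$. There are three cases:

- If $\lambda^*$ is below the allowed range, the bound is at least $cr$.
- If $\lambda^*$ is within the range, the bound is at least $c(\epsilon r)^{2/3}$.
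- If $\lambda^*$ is above the range, the bound is at least $c\epsilon^2\min\{d^2,H\}$.

Together with the bound $cr/N$, this proves the lower bound $cr^*$.

**Shared outputs.** Take the largest allowed $\lambda$ and $\eta=\min\{\epsilon/3,1/\lambda\}$. Give agent 1 the kernel $P_s$ and every other agent $P_{-s}$. Assumption 3 holds, and all stationary distributions are uniform. By (11), the two value functions are at squared distance at least $c\min\{1,\epsilon^2H,\epsilon^2d^2\}$. A common output has expected squared error at least a quarter of this distance for one of the agents. ∎
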